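# Tight Convergence Bounds for Hybrid Hierarchical Federated Learning on Every Coverage Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid hierarchical federated learning (HHFL), a client covered by several edge servers (ESs) exchanges models with all of them. The existing convergence bound for HHFL needs bounded gradients, is exponential in the number $G$ of edge rounds per cloud round, and does not depend on the overlap. We replace it by an explicit formula in the spectrum of the aggregation step, valid for smooth strongly convex losses and learning rates up to $1/(4L)$. For sufficiently ill-conditioned problems and at least two local steps, we prove a matching lower bound for every topology, every noise profile, and every pattern of client gradients at the optimum. The bounds agree up to constants for the last-iterate distance and the tail-averaged loss. For the last-iterate loss, they agree up to a logarithm of the condition number once the learning rate is small. We also compare HHFL with ordinary hierarchical federated learning (HFL). In this worst-case sense, HHFL is never worse, up to a constant, than HFL with random client association. Against a fixed association, it can be better by a factor of order $G^2$ or worse by a factor of order $G$.

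**Index Terms:** Federated learning (FL); hierarchical federated learning (HFL); overlapping coverage; lower bounds.

## I. Introduction

Federated learning (FL) over a large wireless network is often organized in three layers. Clients train locally, edge servers (ESs) average the client models every $E$ steps, and a cloud server (CS) averages the ES models every $G$ edge rounds [2]. In this hierarchical FL (HFL) architecture, each client belongs to one ES.

Cells in dense networks overlap. Liu, Xue, Xu, Liu, and Lu [1] therefore introduced hybrid HFL (HHFL), in which a client uses every ES that covers it. They proved an $O(1/t)$ bound whose constant grows like $4^G$. That bound is the same for all coverage patterns, so it cannot show what overlap contributes.

Sharper tools come from decentralized stochastic gradient descent (SGD). The analysis of Koloskova et al. [3] covers periodic averaging but describes the network by one mixing time. Takezawa et al. [4] use all eigenvalues of a fixed gossip matrix for the noise, but only the spectral gap for heterogeneity. Both analyses shrink the learning rate as mixing slows, and neither identifies the worst-case error for a given topology and gradient pattern.

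We determine this error. It is a sum over the eigenmodes of the aggregation step, multiplied by a factor that depends only on the slowest mode. The paper makes three contributions.

1. We prove an upper bound without bounded gradients, for learning rates that need not depend on the topology (Theorem 1). For the schedule of [1], all dependence on $E$ and $G$ moves to terms of order $t^{-2}$ or smaller. The condition number in the asymptotically leading term is replaced by its logarithm.
2. We prove a matching lower bound for every topology, noise profile, and gradient pattern, provided the condition number is large enough (Theorem 2).
3. We quantify how much overlap can help and hurt relative to HFL (Theorem 3).

Section II recalls the model, and Section III describes it spectrally. Section IV states the results, and Section V evaluates them on the network of [1]. Section VI discusses earlier work, and Section VII concludes. Proofs are in the Appendix.

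## II. Preliminaries and Models

This section fixes the algorithm and recalls the bound to be improved.

### A. The HHFL Architecture

There are $K\ge2$ clients, with weights $p_i>0$ summing to one and losses $F_i$. The objective $F=\sum_ip_iF_i$ has minimizer $w^\star$ and minimum $F^\star$. Client $i$ reaches a nonempty set $S_i$ of the $N$ ESs, and ES $n$ covers the client set $\mathcal C_n$. ESs without clients are omitted.

With $\lozenge_n=\sum_{i\in\mathcal C_n}p_i/|S_i|$, edge aggregation followed by client aggregation is the map

$$(Wx)_i=\frac1{|S_i|}\sum_{n\in S_i}\frac1{\lozenge_n}\sum_{j\in\mathcal C_n}\frac{p_j}{|S_j|}x_j.\tag{1}$$

Cloud aggregation is $(Jx)_i=\bar x=\sum_jp_jx_j$. Set $W_t=J$ if $EG\mid t$, set $W_t=W$ at the other multiples of $E$, and set $W_t=I$ otherwise. All clients start from $w^0$, and

$$w^{t+1}=W_{t+1}\big(w_i^t-\eta_t(\nabla F_i(w_i^t)+\xi_i^t)\big)_{i=1}^K,\tag{2}$$

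where $\xi_i^t$ is the gradient noise. HFL is the case in which every $S_i$ is a singleton. We write $\Delta_0=|w^0-w^\star|^2$.

### B. The Existing Convergence Bound

Theorem 1 of [1] assumes $L$-smooth, $\mu$-strongly convex losses and noise variances at most $\sigma_i^2$. It also assumes a uniform bound $H^2$ on the second moment of the stochastic gradients, which a strongly convex loss cannot satisfy on the whole space. For $\eta_t=\beta/(t+\alpha)$ with $\beta\mu>1$, $\alpha\ge E$, and $\eta_0\le1/(4L)$, it reads

$$\mathbb EF(\bar w^t)-F^\star\le\frac{L}{2(t+\alpha)}\max\Big\{\frac{\beta^2X_{\rm old}}{\beta\mu-1},\ \alpha\Delta_0\Big\},\tag{3}$$

$$X_{\rm old}=\sum_ip_i^2\sigma_i^2+6L\Gamma+2^{2G+1}H^2(GE+G-2)\big[GE-1+E^2(G-1)\big].$$

Here $\Gamma=F^\star-\sum_ip_i\min F_i$. We quote the denominator $\beta\mu-1$ from the proof in [1].

## III. Spectral Description of the Architecture

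This section assigns a relaxation time to each way in which the clients can disagree. For tuples of client vectors, let $\langle x,y\rangle=\sum_ip_i\,x_i\cdot y_i$, with norm $\|\cdot\|$.

By (1), $\langle x,Wy\rangle$ is the $\lozenge$-weighted inner product of the ES averages of $x$ and $y$. Hence $W$ is self-adjoint and positive semidefinite, and

$$\langle x,(I-W)x\rangle=\min_{b_1,\dots,b_N}\sum_i\frac{p_i}{|S_i|}\sum_{n\in S_i}|x_i-b_n|^2\ge0.\tag{4}$$

Choose orthonormal eigenvectors $\psi_1=\mathbf 1,\psi_2,\dots,\psi_K$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_K\ge0$. Put $\hat x_k=\sum_ip_i\psi_k(i)x_i$.

The average of $I-W_t$ over a cloud round is $\mathcal L=(I-W)/E+(W-J)/(EG)$. For $k\ge2$, its eigenvalue on $\psi_k$ is $1/\tau_k$, where

$$\tau_k=\frac{EG}{1+(G-1)(1-\lambda_k)}\in[E,EG].\tag{5}$$

The largest relaxation time is $\tau=\tau_2$. The coverage pattern need not be connected. For $j<s$, let $\Lambda_k(j,s)$ be the eigenvalue of $W_s\cdots W_{j+1}$ on $\psi_k$.

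**Lemma 1.** *Let $k\ge2$. Then $\sum_{j<s}\Lambda_k(j,s)\le2\tau_k$ for each $s$, and $\sum_{s>j}\Lambda_k(j,s)\le2\tau_k$ for each $j$. Over any $n$ consecutive steps, $\sum_s\big(1-\Lambda_k(s-1,s)\big)\le n/\tau_k+1$.*

*Proof:* See Appendix A. ∎

## IV. Performance Analysis

We first bound the error from above and below. We then use the two bounds to compare the architectures.

### A. Convergence Analysis

#### 1) Assumptions and Error Terms

- *Assumption 1:* Every $F_i$ is $L$-smooth.
- *Assumption 2:* Every $F_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
- *Assumption 3:* Given the past, $\xi_1^t,\dots,\xi_K^t$ are independent and centered, with second moments at most $\sigma_1^2,\dots,\sigma_K^2$.

A schedule is *admissible* if, for some $\epsilon\in(0,1]$,

$$0<\eta_0\le\frac1{4L},\qquad0\le\frac1{\eta_{t+1}}-\frac1{\eta_t}\le(1-\epsilon)\mu.\tag{6}$$

This includes every schedule allowed in (3), with $\epsilon=1-1/(\beta\mu)$. It also includes constant learning rates, with $\epsilon=1$. Assumptions 1 to 3 and (6) are in force throughout. The letters $C$ and $c$ denote positive constants that depend only on $\epsilon$.

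Let $g_i=\nabla F_i(w^\star)$ and $\hat\sigma_k^2=\sum_ip_i^2\psi_k(i)^2\sigma_i^2$. Then $\bar g=0$, $\hat\sigma_1^2=\sum_ip_i^2\sigma_i^2$, and $\sum_k\hat\sigma_k^2=\sum_ip_i\sigma_i^2$. Define

$$X_t=\eta_t\hat\sigma_1^2+L\eta_t^2\sum_{k\ge2}\frac{\tau_k\hat\sigma_k^2+\tau_k^2|\hat g_k|^2}{1+L\eta_t\tau_k},\qquad A_t=1+L\eta_t\tau,\tag{7}$$

$$Z_t=X_t+\mu\Delta_0\frac{\eta_t}{\eta_0}\prod_{s<t}(1-\mu\eta_s).$$

Let $M=\lfloor1/(4\mu\eta_t)\rfloor\ge1$. When $\mu\eta_tt\ge1/2$, we have $t\ge2M$, and we define the *tail-averaged loss*

$$\mathrm{Err}_t=\frac1{M+1}\sum_{s=t-M}^t\big(\mathbb EF(\bar w^s)-F^\star\big).$$

For the schedule of [1], this condition holds whenever $t\ge\alpha$.

#### 2) Shifted Client Models

Fix $t$, set $\eta_{-1}=\eta_0$, and define

$$\gamma_s=\prod_{j<s}(1-\mu\eta_j)^{-1},\quad\omega_s=\frac{\gamma_s}{\eta_{s-1}},\quad\nu_s=\gamma_s\eta_{s-1},\quad\chi_s=\frac{\eta_s^2}{\eta_t^2}X_t.$$

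**Lemma 2.** *(a) We have $1-2\mu\eta_s\le\omega_s/\omega_{s+1}\le1$ and $\nu_s\le(1-\epsilon\mu\eta_s)\nu_{s+1}$. If $|s-t|\le2M$, then $\frac23\eta_t\le\eta_s\le2\eta_t$, and $\gamma_s,\omega_s,\nu_s$ are within constant factors of their values at $t$. Moreover,*

$$\epsilon\mu\sum_{s<n}\gamma_{s+1}\eta_s^2\le\nu_n,\qquad\sum_{s<t+M}\gamma_{s+1}\chi_s\le C\omega_tX_t/\mu.\tag{8}$$

*(b) Let $x=w-w'$ and $y_i=\nabla F_i(w_i)-\nabla F_i(w_i')$. Then $\langle x,y\rangle\ge\max\{\mu\|x\|^2,\|y\|^2/L\}$, and*

$$\|x-\eta_sy\|^2\le\frac{\omega_s}{\omega_{s+1}}\|x\|^2-\frac\epsilon2\eta_s\langle x,y\rangle.$$

*Proof:* See Appendix B. ∎

Call a mode $k\ge2$ *fast* if $L\eta_t\tau_k\le1$, and let $\Pi$ project onto the fast modes. We remove the drift that heterogeneity and noise create in these modes. Set

$$u^0=0,\quad u^{s+1}=W_{s+1}\big(u^s+\Pi(g+\xi^s)\big),\quad r^s=\eta_{s-1}u^s,$$

$$x^s=w^s-w^\star,\quad e^s=x^s+r^s.$$

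Also let $y_i^s=\nabla F_i(w_i^s)-g_i$, $h=(I-\Pi)g$, $\zeta^s=(I-\Pi)\xi^s$, and $\iota_s=1/\eta_s-1/\eta_{s-1}\in[0,\mu]$. Since $\eta_su^s=(1-\eta_s\iota_s)r^s$, equation (2) becomes

$$e^{s+1}=W_{s+1}\tilde e^{s+1},\qquad\tilde e^{s+1}=e^s-\eta_s(y^s+\iota_sr^s+h+\zeta^s).\tag{9}$$

We track four nonnegative quantities:

$$V_s=\mathbb E\|e^s\|^2,\quad P_s=\mathbb E\langle x^s,y^s\rangle,\quad Q_s=\mathbb E\langle e^s,\mathcal Le^s\rangle,\quad D_s=\mathbb E\langle\tilde e^s,(I-W_s)\tilde e^s\rangle.$$

Here $Q_s$ measures disagreement, and $D_s$ is a lower bound on the squared error removed by aggregation.

**Lemma 3.** *For $s<t+M$ and $0<\delta\le1$,*

$$V_{s+1}+D_{s+1}\le\frac{\omega_s}{\omega_{s+1}}V_s-\frac\epsilon2\eta_sP_s+\delta(\eta_sP_s+Q_s)+\frac C\delta\eta_s\chi_s.$$

*Proof:* See Appendix C. ∎

#### 3) Upper Bound for the Convergence

The next lemma charges present disagreement to the *next* edge and cloud aggregations. This is why no condition of the form $L\eta_t\tau\le1$ is needed.

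**Lemma 4.** *There is an integer $T\in(t,t+M]$ such that*

$$\sum_{s<T}\omega_sQ_s\le C\sum_{s<T}\omega_s(D_{s+1}+\eta_sP_s+\eta_s\chi_s).$$

*Proof:* See Appendix D. ∎

**Corollary 1.** *For this $T$,*

$$\max_{n\le T}\omega_nV_n+\sum_{s<T}\omega_s(\eta_sP_s+Q_s)\le C\omega_tZ_t/\mu.$$

*Proof:* Multiply Lemma 3 by $\omega_{s+1}\le2\omega_s$, sum over $s<n\le T$, and use (8) with $\omega_{s+1}\eta_s=\gamma_{s+1}$. Since $\omega_0V_0\le C\omega_tZ_t/\mu$,

$$\omega_nV_n+\sum_{s<n}\omega_{s+1}\Big(D_{s+1}+\frac\epsilon2\eta_sP_s\Big)\le2\delta\sum_{s<T}\omega_s(\eta_sP_s+Q_s)+\frac{C\omega_tZ_t}{\delta\mu}.$$

Take $n=T$ and apply Lemma 4. For a small constant $\delta$, the $D$ and $P$ terms on the right are absorbed on the left. This bounds their sums, and Lemma 4 then bounds the sum of the $Q$ terms. Substituting back bounds every $\omega_nV_n$. ∎

**Theorem 1.** *Let Assumptions 1 to 3 hold, and let the schedule be admissible.*

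*(a) For every $t$, we have $\mathbb E\|w^t-w^\star\|^2\le CZ_t/\mu$. Hence $\mathbb EF(\bar w^t)-F^\star\le C\kappa Z_t$.*

*(b) If $\mu\eta_tt\ge1/2$, then $\mathrm{Err}_t\le CA_tZ_t$.*

*(c) If also $L\eta_t\tau\le c/\sqrt{1+\ln\kappa}$, then $\mathbb EF(\bar w^t)-F^\star\le C(1+\ln\kappa)Z_t$.*

*Proof:* See Appendix E. ∎

**Remark 1.** For the schedule of [1],

$$Z_t\le\eta_t\hat\sigma_1^2+\eta_t\min\{1,L\eta_t\tau\}\Big(\sum_ip_i\sigma_i^2+\tau\|g\|^2\Big)+\mu\Delta_0\Big(\frac\alpha{t+\alpha}\Big)^{1+\beta\mu}.$$

If $\sigma_i,|g_i|\le H$, part (a) therefore replaces the last two terms of $X_{\rm old}$ by $2\tau H^2\min\{1,L\eta_t\tau\}$, up to the constant $C$, at every step. Part (c) further replaces $\kappa$ by $1+\ln\kappa$.

**Remark 2.** We always have

$$A_tX_t\le\eta_t\hat\sigma_1^2+L\eta_t^2\Big(\tau\sum_ip_i\sigma_i^2+\tau^2\|g\|^2\Big).$$

These are the terms of [3], now valid up to $\eta=1/(4L)$. At that constant rate the initial error decays like $e^{-t/(4\kappa)}$, whereas the exponent in [3], [4] is of order $t/(\kappa\tau)$. When $L\eta\tau\le1$, our noise sum has the form found in [4], while $\sum_k\tau_k^2|\hat g_k|^2$ replaces $\tau^2\|g\|^2$. This sum can be $G^2$ times smaller.

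#### 4) Lower Bound for the Convergence

Fix a coverage pattern, weights, $E\ge2$, $G\ge1$, noise levels $\sigma_i$, and vectors $g_i\in\mathbb R^d$ with $\bar g=0$. An *instance* is a problem satisfying Assumptions 1 to 3 with $w^0=w^\star$ and $\nabla F_i(w^\star)=g_i$. Its dimension may exceed $d$, in which case $g_i$ is padded with zeros. Let $p_{\min}=\min_ip_i$.

**Theorem 2.** *Fix an admissible schedule and a step $t$ with $\mu\eta_tt\ge1/2$.*

*(a) If $\kappa p_{\min}\ge16A_0A_t$, there is an instance in dimension $d+3$, with additive Gaussian noise, such that for all $s\in[t-M,t]$,*

$$\mathbb E|\bar w^s-w^\star|^2\ge cX_t/\mu,\qquad\mathbb EF(\bar w^s)-F^\star\ge cA_tX_t.$$

*The same bounds hold for every fixed convex combination of these iterates.*

*(b) There is an instance with $\mathbb EF(\bar w^t)-F^\star\ge\frac1{32}\eta_t\hat\sigma_1^2\ln(\kappa/5)$.*

*Proof:* See Appendix F. ∎

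**Remark 3.** Under the condition in (a), the supremum of $\mathrm{Err}_t$ over instances is $\Theta(A_tX_t)$, and that of the last-iterate squared distance is $\Theta(X_t/\mu)$. The condition holds for all $t$ if $\kappa\ge(4+\tau)^2/p_{\min}$. Some such condition is necessary: when $\kappa=1$, the average $\bar w^t$ follows centralized SGD on every topology. Part (b) shows that the logarithm in Theorem 1(c) cannot be removed from the leading term.

**Remark 4.** The factor $A_t$ is unavoidable even when the data have no component in the slowest mode. Suppose there is no noise and $Wg=0$, so every ES has zero average gradient at the optimum. Under the condition of Theorem 2(a), the worst-case tail-averaged loss is then of order

$$\frac{1+L\eta_t\tau}{1+L\eta_tE}\,L\eta_t^2E^2\|g\|^2.$$

Overlap does not affect this order when $L\eta_tEG\le1$, but it does at larger learning rates.

**Remark 5.** When the condition of Theorem 1(c) fails, we bound the worst-case loss of the single last iterate only between $cA_tX_t$ and $C\kappa Z_t$. We do not close this gap.

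### B. Comparison between HFL and HHFL

An *association* $\pi$ selects one ES $\pi(i)\in S_i$ for each client and so defines an HFL system. We mark its quantities by a superscript $\pi$. Let $s_{\max}=\max_i|S_i|$.

**Theorem 3.** *Suppose that at least two ESs each have a client covered by no other ES. Then $A_t\le A_t^\pi$ for every $\pi$, and the following hold.*

*(a) If each $\pi(i)$ is uniform on $S_i$, with arbitrary dependence across clients, then $X_t\le\mathbb E_\pi X_t^\pi$.*

*(b) For every fixed $\pi$, we have $G^{-2}X_t^\pi\le X_t\le2s_{\max}G\,X_t^\pi$.*

*(c) If $L\eta_tEG\le1$, there are systems with two ESs and three clients in which $0<X_t\le16X_t^\pi/G^2$, and others in which $X_t\ge GX_t^\pi/27>0$.*

*Proof:* See Appendix G. ∎

**Remark 6.** Let $E\ge2$, $\mu\eta_tt\ge1/2$, and $\kappa p_{\min}\ge16(1+L\eta_0EG)^2$. Theorems 1 and 2 then apply to both architectures, so Theorem 3 compares their actual worst-case tail-averaged losses, up to constants. The worst instance may depend on $\pi$.

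Remark 5 of [1] argues informally that HHFL beats HFL on data that differ across ESs. Part (a) gives a rigorous version for random association. Part (c) shows that no such guarantee holds for every fixed association. By continuity in $g$, the second example persists when the HFL cells are slightly heterogeneous.

## V. Numerical Evaluation

We evaluate the formulas on the network of [1], taking equal client weights. It has three ESs, with 14 exclusive clients per ES, 4 clients in each pairwise overlap, and 3 clients shared by all. Also $E=G=5$.

The nonzero eigenvalues of $W$ are those of the symmetric stochastic $3\times3$ matrix with off-diagonal entries $(4/4+3/9)/19=4/57$. Thus $\lambda_2=\lambda_3=15/19$ and $\tau_2=\tau_3=95/7\approx13.6$, compared with $25$ for HFL. All other relaxation times equal $5$.

The coefficient of $H^2$ in $X_{\rm old}$ is about $7.1\times10^6$. Its counterpart $2\tau$ in Remark 1 is about $27$. This comparison omits the constant $C$, which we have not optimized.

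## VI. Related Work

**Hierarchical and multi-ES learning:** HFL was analyzed in [2]. Wang et al. [7] separate within-group from between-group heterogeneity for disjoint groups and nonconvex losses. Overlapping ESs without periodic cloud aggregation appear in [8], [9]. The analysis of [1] adapts that of Li et al. [6].

**Spectral analyses of decentralized SGD:** The closest upper bounds are [3], [4], and the analysis of gossip with periodic global averaging in [10]. For convex losses, [3] and [4] assume smooth sample losses and bound the noise only at the optimum. We keep the noise assumption of [1].

Neglia et al. [11] relate convergence to the spread of gradients over eigenspaces. Vogels et al. [12] allow large learning rates on a fixed graph and account for the heterogeneity pattern. Their effective number of neighbors involves a damped spectral sum similar to our noise term. Versini et al. [13] expand the stationary bias and variance to first order in a constant learning rate. We know of no earlier bound with the product form $A_tX_t$, or with a matching lower bound for each topology and gradient pattern.

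**Lower bounds and techniques:** Lower bounds for local SGD are proved in [14]–[16]. Our construction builds on two mechanisms used there: unequal Hessians turn client drift into bias, and non-quadratic losses turn noise into bias. Measuring the error from a moving reference point follows the analysis of random reshuffling in [17]. Theorem 1(c) uses the suffix-averaging argument of Shamir and Zhang [18]. Logarithmic last-iterate factors for serial SGD are studied in [19], [20].

## VII. Conclusion

For ill-conditioned problems, the worst-case tail-averaged loss of HHFL is $\Theta(A_tX_t)$ on every coverage topology. The formula separates the noise and heterogeneity in each mode from their amplification by the slowest mode, and it shows when overlap improves on HFL. The last-iterate loss at large learning rates, and the exact rate for well-conditioned problems, are not settled here.

## Appendix: Proofs

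We abbreviate $\eta=\eta_t$, $X=X_t$, $Z=Z_t$, and $A=A_t$. Constants do not depend on an auxiliary parameter $\delta$ until it has been fixed. All second moments are finite, by smoothness and Assumption 3.

### A. Proof of Lemma 1

If $(j,s]$ contains a multiple of $EG$, then $\Lambda_k(j,s)=0$. Otherwise $\Lambda_k(j,s)=\lambda_k^n$, where $n<G$ counts the multiples of $E$ in $(j,s]$. With one endpoint fixed, each $n$ occurs at most $E$ times. Both sums are therefore at most $E\min\{G,1/(1-\lambda_k)\}$. This is at most $2\tau_k$, because $E/\tau_k=1-\lambda_k+\lambda_k/G$.

For the last claim, use $1-\Lambda_k(s-1,s)=(1-\lambda_k)1_{E\mid s}+\lambda_k1_{EG\mid s}$ and count multiples. ∎

### B. Proof of Lemma 2

(a) By (6),

$$1-(1-\epsilon)\mu\eta_s\le\eta_s/\eta_{s-1}\le1.\tag{10}$$

Together with $\gamma_s/\gamma_{s+1}=1-\mu\eta_s$, this gives both ratio bounds. If $|s-t|\le2M$, then $|1/\eta_s-1/\eta|\le2M\mu\le1/(2\eta)$. The sum of $\mu\eta_s$ over this range is thus bounded, which gives the comparability claims.

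Summing $\nu_{s+1}-\nu_s\ge\epsilon\mu\gamma_{s+1}\eta_s^2$ proves the first part of (8). The second follows from $\nu_{t+M}\le C\eta^2\omega_t$.

(b) Write $P=\langle x,y\rangle$. The first claim is strong monotonicity and co-coercivity. Theorem 2.1.12 of [5], applied to each client, gives $\|y\|^2\le(L+\mu)P-L\mu\|x\|^2$. Hence

$$\|x-\eta_sy\|^2\le(1-\mu\eta_s)^2\|x\|^2-\eta_s\big(2-\eta_s(L+\mu)\big)\big(P-\mu\|x\|^2\big).$$

Replace $2-\eta_s(L+\mu)$ by the smaller number $\epsilon/2$. The claim follows because (10) gives $(1-\mu\eta_s)^2+\epsilon\mu\eta_s/2\le\omega_s/\omega_{s+1}$. ∎

### C. Proof of Lemma 3

Assumption 3 gives $\mathbb E|\hat\xi_k^s|^2\le\hat\sigma_k^2$, and noises at different steps are orthogonal. By Lemma 1,

$$\mathbb E\|u^s\|^2\le\sum_{k\text{ fast}}\big(2\tau_k\hat\sigma_k^2+4\tau_k^2|\hat g_k|^2\big).$$

The denominator in (7) is at most $2$ for fast modes and at most $2L\eta\tau_k$ for the others. For $s\le t+M$, we have $\eta_s\ge2\eta/3$, and (10) gives $\eta_{s-1}\le4\eta_s/3$. Therefore

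$$L\,\mathbb E\|r^s\|^2+\eta_s\mathbb E\|\zeta^s\|^2+\eta_s\sum_{k\ge2}\tau_k|\hat h_k|^2\le C\chi_s.\tag{11}$$

Since $\hat h_1=0$ and $\tau_k\ge1$, it follows for $s,j\le t+M$ that

$$\mu V_s\le C(P_s+\chi_s),\quad\eta_j\mathbb E|\langle e^s,h\rangle|\le C\sqrt{Q_s\eta_j\chi_j},\quad\eta_s\mathbb E\|\iota_sr^s+h+\zeta^s\|^2\le C\chi_s.\tag{12}$$

Let $\vartheta=\omega_s/\omega_{s+1}$, so that $1-\vartheta\le2\mu\eta_s$. Omitting the superscript $s$, Lemma 2(b) gives

$$\|e-\eta_sy\|^2\le\vartheta\|e\|^2-\frac\epsilon2\eta_s\langle x,y\rangle+(1-\vartheta)\big(2\langle x,r\rangle+\|r\|^2\big)-2\eta_s\langle y,r\rangle.$$

Because $\zeta^s$ is conditionally centered,

$$\mathbb E\|\tilde e^{s+1}\|^2=\mathbb E\|e-\eta_sy\|^2-2\eta_s\mathbb E\langle e-\eta_sy,\iota_sr+h\rangle+\eta_s^2\mathbb E\|\iota_sr+h+\zeta\|^2.$$

Use (11), (12), and $\mu\|x\|,\|y\|\le\sqrt{L\langle x,y\rangle}$. All terms containing $r$, $h$, or $\zeta$ together contribute at most

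$$C\sqrt{(\eta_sP_s+Q_s)\eta_s\chi_s}+C\eta_s\chi_s.$$

Finally, $W_{s+1}^2\preceq W_{s+1}$ gives $V_{s+1}+D_{s+1}\le\mathbb E\|\tilde e^{s+1}\|^2$. Young's inequality completes the proof. ∎

### D. Proof of Lemma 4

Define $\Phi(x)=\sum_ip_i[F_i(w^\star+x_i)-F_i(w^\star)-g_i\cdot x_i]$. This function is convex and $L$-smooth, with minimum $\Phi(0)=0$ and $\nabla\Phi(x^s)=y^s$. Thus

$$\Phi(x)\le\langle x,\nabla\Phi(x)\rangle,\quad\|\nabla\Phi(x)\|^2\le2L\Phi(x),\quad\Phi(x+x')\le2\Phi(x)+L\|x'\|^2.\tag{13}$$

Take the largest of $1,E,EG$ that is at most $M$, and let $T$ be its first multiple above $t$. For $0<\delta\le1$, put $Y_s=\eta_sP_s+\delta Q_s+\eta_s\chi_s/\delta$.

*Step 1: Motion away from $e^s$.* For $s\le j<T$, equation (9) gives

$$\mathbb E\|\tilde e^{j+1}-e^s\|^2-\mathbb E\|e^j-e^s\|^2=2\eta_j\mathbb E\langle e^s-e^j,y^j+\iota_jr^j+h\rangle+\eta_j^2\mathbb E\|y^j+\iota_jr^j+h+\zeta^j\|^2.$$

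The last term is at most $C\eta_j(P_j+\chi_j)$. Convexity and (11)–(13) give

$$\begin{aligned}
\mathbb E\langle x^s-x^j,y^j\rangle&\le\mathbb E\Phi(x^s)\le P_s,\\
\mathbb E\langle r^s-r^j,y^j\rangle&\le P_j+C\chi_s,\\
\iota_j\mathbb E\langle e^s-e^j,r^j\rangle&\le C(P_s+P_j+\chi_s),\\
\eta_j\mathbb E\langle e^s-e^j,h\rangle&\le\delta(Q_s+Q_j)+C\eta_j\chi_j/\delta.
\end{aligned}$$

Since $\eta_j\le\eta_s$, local step $j$ increases the mean squared distance from $e^s$ by at most $C(Y_s+Y_j)$.

For an edge aggregation, convexity of the square in each mode gives

$$\|Wv-e^s\|^2\le\|v-e^s\|^2+\langle e^s,(I-W)e^s\rangle.\tag{14}$$

*Step 2: Charging later aggregations.* We have $Q_s\le Q_s'+Q_s''$, where

$$Q_s'=\frac{\mathbb E\langle e^s,(I-W)e^s\rangle}E,\qquad Q_s''=\frac{\mathbb E\|(I-J)e^s\|^2}{EG}.$$

If $E\le M$, let $s'\le T$ be the first multiple of $E$ above $s$. Compare $e^s$ with $\tilde e^{s'}$. Step 1 and $I-W\preceq I-W_{s'}$ give

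$$Q_s'\le\frac2ED_{s'}+\frac CE\sum_{j=s}^{s'-1}(Y_s+Y_j).$$

If $EG\le M$, let $s''\le T$ be the first multiple of $EG$ above $s$. Using Step 1 and at most $G-1$ applications of (14),

$$Q_s''\le\frac2{EG}D_{s''}+\frac C{EG}\sum_{j=s}^{s''-1}(Y_s+Y_j)+2Q_s'.$$

If either period exceeds $M$, its reciprocal is at most $4\mu\eta\le6\mu\eta_s$. The corresponding term is then at most $6\mu\eta_sV_s\le CY_s$ directly.

Multiply by $\omega_s$ and sum over $s<T$. The weights are nondecreasing, and each later index is charged at most $E$ or $EG$ times, respectively. Hence

$$\sum_{s<T}\omega_sQ_s\le C\sum_{s<T}\omega_s(D_{s+1}+Y_s).$$

Choosing $\delta$ small absorbs the term $\delta Q_s$. ∎

### E. Proof of Theorem 1

Put $U_s=\mathbb EF(\bar w^s)-F^\star=\mathbb E\Phi(Jx^s)$ and $\Xi_s=L\,\mathbb E\|(I-J)x^s\|^2$.

(a) Corollary 1, Lemma 2(a), and (11) give $\mathbb E\|x^s\|^2\le CZ/\mu$ for $\max\{0,t-M\}\le s\le t$. By smoothness, in the same range,

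$$U_s+\Xi_s\le C\kappa Z.\tag{15}$$

(b) By (11) and (13), $U_s\le2P_s+\Xi_s\le2P_s+2L\tau Q_s+C\chi_s$. Corollary 1 gives

$$\sum_{s=t-M}^t(\eta P_s+Q_s)\le CZ/\mu\le C(M+1)\eta Z.$$

Averaging proves the claim.

(c) For $\kappa$ below an absolute constant, part (a) suffices. Otherwise set

$$m=\lceil\log_2\kappa\rceil,\quad n=\lfloor M/(2m)\rfloor,\quad n_0=\lceil1/(L\eta)\rceil,\quad a=L\eta\tau\le1.$$

Since $\kappa/(8L\eta)\le M\le\kappa/(4L\eta)$, we have $n_0\le n\le\kappa n_0$. Let $\Theta(u)=\max_{u\le s\le t}(U_s+\Xi_s)$, and fix $u\in[t-M,t-2n]$.

*Disagreement.* All modes $k\ge2$ are fast, so $h=0$ and $(I-J)\zeta^j=0$. Unrolling (9) gives

$$\|(I-J)e^s\|\le\Lambda_2(u,s)\|(I-J)e^u\|+\sum_{j=u}^{s-1}\Lambda_2(j,s)\eta_j\|y^j+\iota_jr^j\|.$$

The kernel $\Lambda_2(j,s)$ is nondecreasing in $j$. For $s\ge u+n$, Lemma 1 therefore gives $\Lambda_2(u,s)\le2\tau/n\le2a$. Also $\mathbb E\|y^j\|^2\le4L(U_j+\Xi_j)$ by (13). Minkowski's inequality, Lemma 1, and (11) now yield

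$$\eta_s\hat\sigma_1^2+\Xi_s\le B:=CZ+Ca^2\Theta(u),\qquad u+n\le s\le t.\tag{16}$$

*Loss.* Let $b^j=\sum_ip_i\nabla F_i(w_i^j)$, and let $z$ be determined before the noise of step $j$. Smoothness and convexity of each $F_i$ at $w_i^j$ give

$$F(\bar w^{j+1})-F(z)\le b^j\cdot(\bar w^{j+1}-z)+\frac L2|\bar w^{j+1}-\bar w^j|^2+\frac L2\|(I-J)x^j\|^2.$$

Insert $\bar w^{j+1}=\bar w^j-\eta_j(b^j+\bar\xi^j)$, take expectations, and use $L\eta_j\le1$. For $u+n\le j<t$,

$$2\eta_j\mathbb E[F(\bar w^{j+1})-F(z)]\le\mathbb E|\bar w^j-z|^2-\mathbb E|\bar w^{j+1}-z|^2+2\eta_jB.\tag{17}$$

Fix $s\in[u+2n,t]$. For $s-n\le l\le s$, let $\Sigma_l$ be the mean of $U_l,\dots,U_s$, with weight proportional to $\eta_{j-1}$ on $U_j$. Summing (17) with $z=\bar w^l$ gives $\Sigma_{l+1}\le U_l+B$. The weight of $U_l$ in $\Sigma_l$ is at most $2/(s-l+1)$, so

$$\Sigma_{l+1}\le\Sigma_l+\frac{2B}{s-l+1}.$$

Part (b) gives $\Sigma_{s-n}\le CMZ/n\le CmZ$. Hence $\Sigma_{s-n_0}\le Cm(Z+B)$, and some $l\in[s-n_0,s]$ has $U_l\le Cm(Z+B)$.

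For this $l$, summing (17) also gives $L\,\mathbb E|\bar w^s-\bar w^l|^2\le C(U_l+B)$. By (13), $U_s\le Cm(Z+B)$. Together with (16),

$$\Theta(u+2n)\le CmZ+Cma^2\Theta(u)\le CmZ+\tfrac12\Theta(u),$$

provided the constant $c$ in the theorem is small. Iterate $m$ times from $u=t-M$ and use (15). This gives $U_t\le CmZ+2^{-m}C\kappa Z\le CmZ$. ∎

### F. Proof of Theorem 2

(a) Assume $X>0$, since otherwise there is nothing to prove. We start from a linear system and couple it weakly to an extra coordinate $z$. Every mode pushes $z$ in the same direction. A further coupling through $\psi_2$ makes $F$ steep in $z$ while producing little restoring force during training.

Write $w=(z,a,q)\in\mathbb R\times\mathbb R\times\mathbb R^{d+1}$. Place $g_i$ in the first $d$ coordinates of $q$, and let $o$ be the last unit vector. The noise is $\mathcal N(0,\sigma_i^2)$ in coordinate $a$, independent across clients and steps.

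Let $\ell=L/4$, $n_1=1/(L\eta)$, and $n_k=\tau_k/(1+L\eta\tau_k)$ for $k\ge2$. Then

$$X=L\eta^2\Big(\sum_{k\ge1}n_k\hat\sigma_k^2+\sum_{k\ge2}n_k\tau_k|\hat g_k|^2\Big).$$

Since $p_{\min}\le1/2$, the hypothesis gives $\kappa\ge32A$.

*Step 1: A linear reference system.* Let $\check w^s=(0,\check a^s,\check q^s)$ be HHFL started at zero, with this noise and the losses

$$\frac\mu2|w|^2+g_i\cdot q+\frac\ell2(a^2+|q|^2).$$

Mode $k$ of $\check a^s$ is $-\sum_{j<s}\rho_k(j,s)\hat\xi_k^j$, and mode $k$ of $\check q^s$ is $-\sum_{j<s}\rho_k(j,s)\hat g_k$, where

$$\rho_k(j,s)=\eta_j\Lambda_k(j,s)\prod_{j<n<s}\big(1-(\ell+\mu)\eta_n\big)\ge0.$$

By (10), $\rho_k(j,s)\le\eta_{s-1}\Lambda_k(j,s)$. Telescoping gives $\sum_j\rho_k(j,s)\le1/\ell$. With Lemma 1, for $s\le t$,

$$\sum_{j<s}\rho_k(j,s)\le C\eta_sn_k,\qquad L\,\mathbb E\|\check w^s\|^2\le C\chi_s.\tag{18}$$

Let $\mathcal I$ consist of the $\lfloor M/2\rfloor$ steps immediately before $t-M$. Then $|\mathcal I|\ge\kappa/(16L\eta)\ge2\tau+2/(L\eta)$. For $1\le j\le|\mathcal I|$, let $\bar\rho_k(j)$ be the mean of $\rho_k(s-j,s)$ over $s\in\mathcal I$. We claim that

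$$\bar\rho_k(j)\ge3\eta/16\qquad\text{for }1\le j\le\lceil n_k/4\rceil.\tag{19}$$

All learning rates involved lie in $[\eta,2\eta]$, and $\ell+\mu\le L/2$. The product in $\rho_k$ is thus at least $1-(j-1)L\eta\ge3/4$. For $k=1$ we have $\Lambda_1=1$, and the claim follows.

For $k\ge2$, we have $j\le\tau_k/2$, since $\tau_k\ge E\ge2$. Apply $\prod b_n\ge1-\sum(1-b_n)$, valid for $b_n\in[0,1]$, and the last part of Lemma 1. The mean of $\Lambda_k(s-j,s)$ is then at least $1-j(1/\tau_k+1/|\mathcal I|)\ge1/4$. This proves (19).

Let $v_i$ be the mean over $s\in\mathcal I$ of the standard deviation of $\check a_i^s$. That standard deviation is at least the Euclidean norm of the array

$$\Big(p_{i'}\sigma_{i'}\sum_k\rho_k(s-j,s)\psi_k(i)\psi_k(i')\Big)_{j\le|\mathcal I|,\ i'\le K}.$$

By the triangle inequality, $v_i$ is at least the norm of the mean array. Orthonormality, (18), and (19) give

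$$c\eta^2\sum_kn_k\hat\sigma_k^2\le\sum_k\hat\sigma_k^2\sum_j\bar\rho_k(j)^2\le\|v\|^2\le CX/L.\tag{20}$$

*Step 2: The instance.* For a small $\delta>0$, set $\theta=\delta\sqrt{\mu/X}$ and

$$m_i=-\theta\eta\sum_{k\ge2}\tau_k\psi_k(i)\hat g_k+\delta\sqrt{A/\kappa}\;\psi_2(i)\,o,\qquad\tilde m_i=(m_i,\theta v_i,\theta v_i).$$

Define

$$R_i(w)=\big(q-zm_i,\ (a-z\theta v_i)_+,\ (-a-z\theta v_i)_+\big),$$

$$F_i(w)=\frac\mu2|w|^2+g_i\cdot q+\frac\ell2|R_i(w)|^2.$$

The definitions and (20) give

$$\sum_{k\ge2}\frac{L|\hat m_k|^2}{1+L\eta\tau_k}\le2\delta^2\mu,\qquad L\theta^2\|v\|^2\le C\delta^2\mu.\tag{21}$$

Consequently, by the hypothesis on $\kappa$,

$$\max_i|\tilde m_i|^2\le\frac{C\delta^2A}{\kappa p_{\min}}\le\frac{C\delta^2}{A_0}.\tag{22}$$

For small $\delta$, this is at most $1$. Then $\frac12|R_i|^2$ is a convex $1$-smooth function composed with a linear map of squared norm at most $2$. Hence $F_i$ is $\mu$-strongly convex and $(\mu+2\ell)$-smooth, where $\mu+2\ell\le L$.

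Also $\nabla F_i(0)=(0,0,g_i)$, so $w^\star=0$. Since $\bar m=0$,

$$F(w)-F^\star\ge\frac\ell2z^2\|m\|^2\ge\frac{\delta^2}8\mu Az^2.$$

By Jensen's inequality, all claims in (a) follow once we show, for a constant $\delta$, that

$$\mathbb E\bar z^n\ge c\sqrt{X/\mu}\qquad(t-M\le n\le t).\tag{23}$$

*Step 3: The force on $z$.* Run this instance with the same noise as the reference system. Put

$$R_i^s=R_i(w_i^s)-R_i(\check w_i^s),\quad f_i^s=\ell\,\tilde m_i\cdot R_i(\check w_i^s),\quad b_i^s=\ell\,\tilde m_i\cdot R_i^s.$$

Since $\partial_zF_i=\mu z-\ell\,\tilde m_i\cdot R_i$,

$$\gamma_sz^s=\sum_{j<s}\gamma_{j+1}\eta_jW_s\cdots W_{j+1}(f^j+b^j).\tag{24}$$

The average reference force is

$$\bar f^s=\ell\theta\eta\sum_{k\ge2}\tau_k|\hat g_k|^2\sum_{j<s}\rho_k(j,s)+\ell\theta\sum_ip_iv_i|\check a_i^s|\ge0.$$

Each $\check a_i^s$ is a centered Gaussian, so the mean of $\mathbb E|\check a_i^s|$ over $\mathcal I$ is $\sqrt{2/\pi}\,v_i$. By (19) and (20), the mean of $\mathbb E\bar f^s$ over $\mathcal I$ is at least $c\theta X$. Therefore

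$$\sum_{s<n}\gamma_{s+1}\eta_s\mathbb E\bar f^s\ge c\delta\gamma_t\sqrt{X/\mu}\qquad(t-M\le n\le t).\tag{25}$$

For $s\le t$, equations (18), (20), and (22) also give

$$\mathbb E(\bar f^s)^2\le C\delta^2\mu\chi_s,\qquad\eta_0\tau\,\mathbb E\|f^s\|^2\le C\delta^2\chi_s.\tag{26}$$

*Step 4: The two systems stay close.* For the rest of this proof, redefine

$$x^s=w^s-\check w^s,\quad y_i^s=\nabla F_i(w_i^s)-\nabla F_i(\check w_i^s),\quad P_s=\mathbb E\langle x^s,y^s\rangle.$$

Then $x^{s+1}=W_{s+1}\tilde x^{s+1}$, where $\tilde x^{s+1}=x^s-\eta_sy^s+\eta_s(f^s,0,0)$. Let $D_s=\mathbb E\langle\tilde x^s,(I-W_s)\tilde x^s\rangle$.

The inequality $(b_+-b'_+)(b-b')\ge(b_+-b'_+)^2$ gives $P_s\ge\ell\,\mathbb E\|R^s\|^2$. By (22), it follows that $\eta_0\tau\,\mathbb E\|b^s\|^2\le C\delta^2P_s$.

Expanding the square,

$$\|\tilde x^{s+1}\|^2\le\|x^s-\eta_sy^s\|^2+2\eta_s\bar f^s\bar z^s+2\eta_s\|f^s\|\|(I-J)z^s\|+\eta_s^2\big(2\|f^s\|\|y^s\|+\|f^s\|^2\big).$$

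Lemma 2(b), Young's inequality, and (26) give

$$\omega_{s+1}\big(\mathbb E\|x^{s+1}\|^2+D_{s+1}\big)\le\omega_s\mathbb E\|x^s\|^2+\gamma_{s+1}\Big(-\frac\epsilon4P_s+C\delta^2\chi_s+2\mathbb E\|f^s\|\|(I-J)z^s\|\Big).$$

To sum the last term, use (24), monotonicity of $\gamma_s$, and both kernel sums in Lemma 1:

$$\begin{aligned}
\sum_{s<n}\gamma_{s+1}\mathbb E\|f^s\|\|(I-J)z^s\|&\le\frac43\eta_0\sum_{j<s<n}\gamma_{j+1}\Lambda_2(j,s)\,\mathbb E\|f^s\|\|f^j+b^j\|\\
&\le C\eta_0\tau\sum_{s<n}\gamma_{s+1}\mathbb E\big(\|f^s\|^2+\|b^s\|^2\big)\\
&\le C\delta^2\sum_{s<n}\gamma_{s+1}(\chi_s+P_s).
\end{aligned}$$

For small $\delta$, the $P_s$ terms are absorbed. By (8), for every $n\le t$,

$$\omega_n\mathbb E\|x^n\|^2+\sum_{s<n}\big(\omega_{s+1}D_{s+1}+\gamma_{s+1}P_s\big)\le C\delta^2\omega_tX/\mu.\tag{27}$$

*Step 5: The feedback is of second order.* Fix $n\in[t-M,t]$, and split $m=m'+m''$ with $m'=\Pi m$. By (21),

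$$L\|m'\|^2\le4\delta^2\mu,\qquad\langle m'',\mathcal Lm''\rangle\le4\delta^2\mu\eta.$$

A subscript $q$ denotes the $q$-block of a model or the first block of $R^s$. By Cauchy–Schwarz and (21),

$$\mathbb E\big|\bar b^s-\ell\langle m'',R_q^s\rangle\big|\le C\delta\sqrt{\mu P_s}.$$

Sum this with weights $\gamma_{s+1}\eta_s$. By (8), (27), and $\nu_t\omega_t=\gamma_t^2$, the sum is at most

$$C\delta\Big(\mu\sum_{s<n}\gamma_{s+1}\eta_s^2\Big)^{1/2}\Big(\sum_{s<n}\gamma_{s+1}P_s\Big)^{1/2}\le C\delta^2\gamma_t\sqrt{X/\mu}.$$

For the remaining part, use $\tilde x_q^{s+1}=(1-\mu\eta_s)x_q^s-\eta_s\ell R_q^s$ and telescope:

$$\sum_{s<n}\gamma_{s+1}\eta_s\ell\langle m'',R_q^s\rangle=-\gamma_n\langle m'',x_q^n\rangle-\sum_{s=1}^n\gamma_s\langle m'',(I-W_s)\tilde x_q^s\rangle.$$

By (22) and (27), the first term has expected absolute value at most $C\delta^2\gamma_t\sqrt{X/\mu}$. That of the second is at most

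$$\Big(\sum_{s=1}^t\nu_s\langle m'',(I-W_s)m''\rangle\Big)^{1/2}\Big(\sum_{s=1}^t\omega_sD_s\Big)^{1/2}.$$

Since $M\ge\tau$, Lemma 1 bounds the sum of $\langle m'',(I-W_s)m''\rangle$ over any $M$ consecutive steps by $2M\langle m'',\mathcal Lm''\rangle\le2\delta^2$. Moreover, $\nu_s\le\nu_t\exp(-\epsilon\mu\eta(t-s))$ and $\mu\eta M\ge1/8$. Summing over blocks bounds the first factor by $C\delta\sqrt{\nu_t}$. By (27), the product is again at most $C\delta^2\gamma_t\sqrt{X/\mu}$.

Now average (24) over the clients and use (25):

$$\gamma_n\mathbb E\bar z^n\ge(c\delta-C\delta^2)\gamma_t\sqrt{X/\mu}.$$

Since $\gamma_n\le\gamma_t$, a small constant $\delta$ proves (23).

(b) Assume $\kappa>5$, and let $j_0=\lceil1/(L\eta)\rceil\le5/(4L\eta)$. Give all clients the same diagonal quadratic, with one coordinate of curvature $1/(4j\eta)\in[\mu,L]$ for each $j\in[j_0,M]$. Add $\frac\mu2|q|^2+g_i\cdot q$ in separate coordinates.

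At step $t-j$, let the noise be $\mathcal N(0,\sigma_i^2)$ along coordinate $j$, and let it vanish at all other steps. Assumption 3 permits this change of direction over time.

The Hessians agree, so $\bar w^s$ follows centralized SGD. After step $t-j$, coordinate $j$ is multiplied by at least $(1-1/(2j))^{j-1}\ge1/2$. Thus

$$\mathbb EF(\bar w^t)-F^\star\ge\sum_{j=j_0}^M\frac{\eta\hat\sigma_1^2}{32j}\ge\frac{\eta\hat\sigma_1^2}{32}\ln\frac{M+1}{j_0}\ge\frac{\eta\hat\sigma_1^2}{32}\ln\frac\kappa5.\qquad∎$$

### G. Proof of Theorem 3

The map $W^\pi$ is the orthogonal projection onto tuples that are constant on each HFL cell. There are at least two cells, so $\tau^\pi=EG\ge\tau$ and $A_t\le A_t^\pi$.

Let $\tau(\lambda)$ be (5) as a function of $\lambda\in[0,1]$, and set

$$\varphi_1(\lambda)=\frac{L\eta^2}{\tau(\lambda)^{-1}+L\eta},\qquad\varphi_2(\lambda)=\tau(\lambda)\varphi_1(\lambda).$$

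Since $\tau(\lambda)^{-1}$ is positive, affine, and nonincreasing, both functions are positive, nondecreasing, and convex. Let $\xi$ have independent centered entries of variance $\sigma_i^2$, and put $\xi'=(I-J)\xi$. Then

$$X=\eta\hat\sigma_1^2+\mathbb E\langle\xi',\varphi_1(W)\xi'\rangle+\langle g,\varphi_2(W)g\rangle.\tag{28}$$

The same formula with $W^\pi$ gives $X^\pi$.

(a) Apply (4) to $W^\pi$. The expectation of a minimum is at most the minimum of the expectation, so $W\preceq\mathbb E_\pi W^\pi$. For $\varphi\in\{\varphi_1,\varphi_2\}$, convexity and monotonicity give

$$\varphi(W)\preceq\varphi(0)I+\big(\varphi(1)-\varphi(0)\big)W\preceq\mathbb E_\pi\varphi(W^\pi).$$

Now use (28).

(b) We have $\varphi_1(1)\le G\varphi_1(0)$ and $\varphi_2(1)\le G^2\varphi_2(0)$. This proves the lower bound, as well as the upper bound for the noise terms.

For the heterogeneity term, write $g'=W^\pi g$ and $g''=g-g'$. Equation (4) gives

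$$I-W^\pi\preceq s_{\max}(I-W)\preceq s_{\max}E\mathcal L.$$

Let $x=\sum_{k\ge2}\tau_k\hat g_k''\psi_k$ and $\Sigma=\sum_{k\ge2}\tau_k|\hat g_k''|^2$. Then $\Sigma=\langle g'',x\rangle=\langle x,\mathcal Lx\rangle$, so

$$\Sigma^2\le\|g''\|^2\langle x,(I-W^\pi)x\rangle\le s_{\max}E\|g''\|^2\Sigma.$$

It follows that $\langle g'',\varphi_2(W)g''\rangle\le G\varphi_1(0)\Sigma\le s_{\max}G\varphi_2(0)\|g''\|^2$. Hence

$$\langle g,\varphi_2(W)g\rangle\le2\varphi_2(1)\|g'\|^2+2s_{\max}G\varphi_2(0)\|g''\|^2\le2s_{\max}G\langle g,\varphi_2(W^\pi)g\rangle.$$

(c) Take $S_1=\{1\}$, $S_2=\{2\}$, $S_3=\{1,2\}$, and $\pi(3)=1$. Let $p_3=\rho$ and $p_1=p_2=(1-\rho)/2$, with no noise. Then $\lambda_2=1-\rho$ and $\psi_2=(1,-1,0)/\sqrt{1-\rho}$.

First let $\rho=1/2$ and $g=(1,-1,0)$. Since $\tau\le2E$, we have $X\le2L\eta^2E^2$. Since $\|W^\pi g\|^2\ge1/4$, we have $X^\pi\ge L\eta^2E^2G^2/8$.

Next let $\rho=1/(2G)$ and $g=(-\rho/p_1,0,1)$. Then $W^\pi g=0$ and $\|g\|^2\le3\rho$, so $X^\pi\le3\rho L\eta^2E^2$. On the other hand, $|\hat g_2|^2\ge\rho^2$ and $\tau\ge2EG/3$, so $X\ge\rho GL\eta^2E^2/9$. These bounds give the two stated ratios. ∎
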